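# Minimax Estimation of Conditional Mutual Information When Only the Classifier Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier based estimators of KL-divergence, mutual information (MI) and conditional mutual information (CMI) rest on the idea that a likelihood ratio can be simple even when the distributions are not. We determine the best accuracy that this idea allows. We assume that the data lie in a cube of fixed dimension $D$, and that the relevant Bayes classifiers are $s$-Hölder and bounded away from $0$ and $1$, with known constants. The marginals are unknown and arbitrary, and need not have densities. For every $s>0$, the minimax error from $n$ samples is, up to logarithmic factors,
$$n^{-1/2}+n^{-4s/(4s+D)}+n^{-2s/d_*},$$
where $d_*$ is the dimension of the largest independent block of the distribution with which the classifier compares the data. The parametric rate therefore holds for $s>D/4$, whereas earlier guarantees based on the ratio required $s>D/2$. For $s<D/2$, the Donsker–Varadhan value of every trained classifier is polynomially suboptimal in the worst case. For $s<D/4$, MI is polynomially easier to estimate than a general two-sample divergence. We also obtain a central limit theorem and a conditional independence test.

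## 1 Introduction

For random vectors $X,Y,Z$ with joint law $P$, the conditional mutual information is
$$I(X;Y|Z)=D_{KL}(P\,\|\,P_{XZ}P_{Y|Z}).$$
It measures the strength of conditional dependence, and it vanishes exactly when $X\perp Y\mid Z$.

Mukherjee, Asnani and Kannan (2019) proposed to estimate it with classifiers. One trains a classifier to separate the data from permuted or generated data, and inserts its odds into the Donsker–Varadhan formula. Their best estimator, CCMI, does this for both terms of $I(X;Y,Z)-I(X;Z)$. They proved consistency for densities bounded above and below, without stating a rate.

The attraction of this approach is that it never estimates a density. A marginal may have atoms, lie near a surface or oscillate at every scale, while the dependence between the variables remains smooth. The Bayes classifier sees only the dependence.

### 1.1 Prior Art

**Smooth densities.** For an $s$-smooth density bounded above and below, entropy-like functionals have minimax rate $n^{-1/2}+n^{-4s/(4s+D)}$ (Bickel and Ritov 1988; Birgé and Massart 1995; Kerkyacharian and Picard 1996; Tchetgen et al. 2008). Krishnamurthy et al. (2014) and Kandasamy et al. (2015) carry these expansions over to divergences and information measures. Han et al. (2020) treat entropy without the lower bound on the density. All these results need smooth densities, which a smooth classifier does not supply.

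**Smooth ratios.** Nguyen, Wainwright and Jordan (2010) put the smoothness assumption on the likelihood ratio, and obtain the rate $n^{-1/2}$ for KL-divergence when $s>D/2$. Sreekumar and Goldfeld (2022) obtain this rate for neural estimators of the kind introduced by Belghazi et al. (2018). Their sufficient smoothness condition also involves more than $D/2$ derivatives.

**Unknown designs.** For regression functionals such as the expected conditional covariance, the rate $n^{-2s/D}$ arises when the covariate density is not assumed smooth. See Robins et al. (2008), Newey and Robins (2018) and McClean et al. (2024), and Dobriban et al. (2026) for a related variance problem. Our two-sample rate is the counterpart of theirs. MI and CMI have additional structure, because the unknown reference law is a product.

These works leave the following question: ***how accurately can information be estimated when the classifier is the only smooth object?***

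### 1.2 Our Contribution

Throughout, the dimensions are fixed, and the Bayes classifiers are $s$-Hölder and bounded away from $0$ and $1$.

**Minimax Exponents:** We find the minimax exponent, for every $s>0$, for KL-divergence, MI and three models of CMI (Theorem 1). Two of the CMI models correspond to the two estimators of Mukherjee et al. The divergence based model is given an exact generator.

**An Optimal Estimator:** A polynomial-time estimator attains these exponents with no assumption on the marginals. For MI and the two CMI models without a generator, it is asymptotically normal when $s>D/4$ (Theorem 2).

**Limits of Classifier Based Estimation:** For every training rule, the Donsker–Varadhan value falls short by order $n^{-2s/(2s+D)}$ on some distribution in the model (Theorem 3). For example, take MI with $d_x=d_y=10$ and $s=1$. Up to logarithms, worst-case accuracy $\epsilon$ requires at least $\epsilon^{-11}$ samples by that route. A general two-sample divergence in this dimension requires $\epsilon^{-10}$. The true sample complexity of MI is $\epsilon^{-6}$.

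**Conditional Independence Testing:** The estimator gives a test with guaranteed level over each CMI model. Its detection threshold is optimal up to logarithms when $d_*\le D/2+2s$ (Corollary 1).

## 2 Estimation of Conditional Mutual Information

We observe $n$ i.i.d. copies of $(X,Y,Z)$. The three variables take values in unit cubes of dimensions $d_x,d_y,d_z\ge1$. The Bayes classifier between two laws $P$ and $Q$ is $\gamma^*=r/(1+r)$, where $r=dP/dQ$.

**Definition 1.** Let $s>0$ and $L\ge2$. The class $\mathcal H(s,L)$ consists of the functions $r$ from a unit cube to $[1/L,L]$ whose partial derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The pair $(P,Q)$ *has a smooth classifier* if $P=rQ$ for some $r\in\mathcal H(s,L)$.

Up to constants, this says that $\gamma^*$ is $s$-Hölder and bounded away from $0$ and $1$. It places no restriction on $Q$.

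### 2.1 Divergence Based CMI Estimation

Here a classifier separates $P$ from $P_{XZ}P_{Y|Z}$. Its smoothness alone is not enough: it is constant under every conditionally independent law, and that hypothesis cannot be tested (Shah and Peters 2020). We therefore supply a perfect generator, which samples from $P_{Y|Z=z}$ on request.

### 2.2 Difference Based CMI Estimation

Here there is no generator, and we assume that the two classifiers used by CCMI are smooth. We also consider a symmetric model in which all three variables are permuted. It uses the identity
$$I(X;Y|Z)=D_{KL}(P\|P_X\otimes P_Y\otimes P_Z)-I(X;Z)-I(Y;Z).\tag{1}$$

Table 1 lists the five problems. In each, $I$ is the target and $D$ is the dimension of one observation. In the problem KL, we observe $n$ samples from each of $P$ and $Q$.

**Table 1: The five estimation problems**

| Problem | Pairs with a smooth classifier | $d_*$ |
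|---|---|---|
| KL | $(P,Q)$ | $D$ |
| MI | $(P_{XY},\,P_X\otimes P_Y)$ | $\max(d_x,d_y)$ |
| CMI-Gen (with generator) | $(P,\,P_{XZ}P_{Y\mid Z})$ | $D$ |
| CMI-Diff | $(P,\,P_X\otimes P_{YZ})$ and $(P_{XZ},\,P_X\otimes P_Z)$ | $\max(d_x,d_y+d_z)$ |
| CMI-Prod | $(P,\,P_X\otimes P_Y\otimes P_Z)$ | $\max(d_x,d_y,d_z)$ |

## 3 Optimal Estimation with a Smooth Classifier

### 3.1 Problem Formulation

Let $\mathcal R_n=\inf_{\hat I}\sup\mathbb E|\hat I-I|$, where the supremum runs over all laws allowed by one row of Table 1. Put
$$\beta=\min\Big\{\frac{4s}{4s+D},\ \frac{2s}{d_*}\Big\}.$$
The constants $c,C>0$ depend only on $s$, $L$ and the dimensions. All statements are for $n$ larger than such a constant.

**Theorem 1.** *In each of the five problems,*
$$c\big(n^{-1/2}+n^{-\beta}\log^{-4}n\big)\le\mathcal R_n\le C\big(n^{-1/2}+n^{-\beta}\log^Cn\big).$$

Thus $\mathcal R_n\asymp n^{-1/2}$ when $s>D/4$, and the rate is polynomially slower when $s<D/4$.

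If $d_*\le D/2+2s$, the exponent is the same as when the marginals are known to be uniform. For MI this condition reads $|d_x-d_y|\le4s$.

When $s<D/4$, the exponent for MI strictly exceeds the exponent $2s/D$ for KL. So the worst-case guarantee of a general-purpose divergence estimator cannot give the optimal rate for MI.

The upper bound comes from the next theorem. Write $\iota=\log dP/d(P_{XZ}P_{Y|Z})$, omitting $Z$ in the case of MI.

**Theorem 2.** *In each of the five problems there is an estimator, depending on $s$ and $L$ and using polynomially many arithmetic operations, such that*
$$\mathbb E|\hat I-I|\le C\sqrt{I/n}+Cn^{-\beta}\log^Cn.\tag{2}$$
*In MI, CMI-Diff and CMI-Prod with $s>D/4$, for each fixed $P$,*
$$\sqrt n(\hat I-I)\Rightarrow\mathcal N(0,\operatorname{Var}_P\iota).$$

This is the limiting variance of an oracle that knows $\iota$ and averages it over the sample. The proof also allows the dimensions in $\beta$ to be replaced by known intrinsic dimensions, in the sense of Assumption (A1) in Section 6.

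### 3.2 Limits of Plugging In a Classifier

Let $(P,Q)$ be the first pair in a row of Table 1, and put $\mathrm{DV}(f)=\mathbb E_Pf-\log\mathbb E_Qe^f$.

**Theorem 3.** *In each of the five problems, and for every rule that maps the data to a bounded function $\hat f$, the model contains a law with $I=D_{KL}(P\|Q)$ and*
$$\mathbb E\big[I-\mathrm{DV}(\hat f)\big]\ge c\,n^{-2s/(2s+D)}.$$

With a fixed clipping constant, evaluation on held-out data changes $\mathrm{DV}(\hat f)$ by $O(n^{-1/2})$. For $s<D/2$, the plug-in divergence estimator is therefore polynomially suboptimal, whatever the architecture or training method. In CCMI, this error could be offset only by a matching error of the second classifier, whose task in our example is trivial.

### 3.3 A Modular Estimator

**Algorithm 1** estimates $D_{KL}(P\|Q_1\otimes\dots\otimes Q_k)$. Section 6 specifies each step.

1. For each block $Q_j$ and each dyadic scale, divide every cube into layers on which polynomial interpolation from random points is stable.
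2. On products of these layers, build estimates of $r$ whose bias at scale $h$ is $O(h^s)$.
3. Assign a local sample size to each point, and fit a pilot $\hat r$.
4. Evaluate the variational bound at $\hat r$, and add quadratic and cubic corrections.

**Intuition of Proof.** Step 2 works even on cubes so small that most of them contain no observation. It needs only that the projection of the cube on each block contains observations, which requires $h^{-d_*}\lesssim n$. The corrected estimator has bias $h^{2s}$, and the corrections have standard deviation $h^{-D/2}/n$. Balancing these under the constraint gives $\beta$.

The main difficulty is to achieve bias $h^s$ for arbitrary marginals, with only polylogarithmically many points in each marginal cell. Estimating the marginals and plugging them in would leave a much larger bias.

## 4 Application to Conditional Independence Testing

Let $\epsilon_n$ be the second term in (2), with $C\ge1$.

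**Corollary 1.** *Fix $\alpha\in(0,1/2)$ and one of the three CMI problems. The test that rejects when $\hat I>\epsilon_n/\alpha$ has level $\alpha$. It has power at least $1-\alpha$ whenever $I\ge C_\alpha\epsilon_n$. No level-$\alpha$ test has this power against all laws with $I\ge c_\alpha n^{-4s/(4s+D)}$.*

*Proof.* Under the null, $I=0$, so (2) and Markov's inequality give the level. If $I\ge2\epsilon_n/\alpha$, the acceptance probability is at most
$$\Pr(|\hat I-I|\ge I/2)\le 2C(nI)^{-1/2}+2\epsilon_n/I.$$
Since $n\epsilon_n\ge1$, this gives the power. The last claim follows from Lemma 5, with $\eta$ small. ∎

Neykov et al. (2021) give minimax results for this testing problem under smoothness assumptions on the conditional distributions, with separation measured in total variation.

## 5 Conclusion and Future Directions

When the Bayes classifier is smooth and bounded away from $0$ and $1$, the unknown marginals affect the minimax exponent only through the dimension of the largest block. Attaining that exponent can require more than learning the classifier.

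We have not determined the exact logarithmic factors. Our constants grow with the ambient dimension, and we make no claim about practical performance. The bounded ratio excludes the regime of large MI studied by McAllester and Stratos (2020). The test of Corollary 1 is conservative, and we do not derive its null distribution.

## 6 Theoretical Properties of the Estimator

We analyze Algorithm 1 under three assumptions.

- **(A1)** $Q=Q_1\otimes\dots\otimes Q_k$, where each $Q_j$ is a law on a unit cube. For every $\ell\ge0$, at most $C_02^{\ell d_j}$ dyadic cubes of side $2^{-\ell}$ have positive $Q_j$-mass. Here $d_j>0$, $D=\sum_jd_j$ and $d_*=\max_jd_j$. The count always holds with $d_j$ equal to the ambient dimension.
- **(A2)** $P=rQ$ with $r\in\mathcal H(s,L)$.
- **(A3)** Either (i) $k=1$ and we have $n$ samples from each of $P$ and $Q$, or (ii) the $Q_j$ are the marginals of $P$ and we have $n$ samples from $P$.

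### Notation

Constants may now also depend on $C_0$. The symbol $\Lambda$ denotes a factor of the form $C\log^Cn$, which may change from line to line. The norm $\|\cdot\|$ is that of $L^2(Q)$. Put $R=\lceil C_1\log n\rceil$, with $C_1$ a large constant. The *levels* are $\ell=0,\dots,\lfloor\log_2(n)/d_*\rfloor$.

A *batch* is a set of $n_0=\lfloor n/\log^4n\rfloor$ previously unused samples from $P$ or from one $Q_j$. In case (ii), a batch from $Q_j$ consists of the $j$-th blocks of a batch from $P$.

We use $O(\log^3n)$ batches. This leaves $n_1=(1-o(1))n$ samples from $P$, with empirical measure $\mathbb P$. In case (i) it also leaves $n_1$ samples from $Q$, with empirical measure $\mathbb Q$. Define
$$\Delta_n=\begin{cases}(\mathbb P-P)\log r-(\mathbb Q-Q)r&\text{in case (i)},\\ (\mathbb P-P)\log r&\text{in case (ii)}.\end{cases}$$

**Proposition 1.** *Under (A1)–(A3), there is an event $\Omega$ of probability at least $1-1/n$ such that the output $\hat D$ of Algorithm 1 satisfies*
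$$\mathbb E\big[\,|\hat D-D_{KL}(P\|Q)-\Delta_n|\,\mathbf 1_\Omega\big]\le\Lambda n^{-\beta}.$$

### Step 1: Cells

For a point $x$ in one block, let $\phi(x)$ be the vector of its monomials of degree less than $s$. Let $p$ be the largest length of this vector over the blocks. A list $y_1,\dots,y_M$ *spans* $x$ if there are coefficients $c_i$ with
$$\phi(x)=\sum_ic_i\phi(y_i),\qquad\sum_i|c_i|\le p.\tag{3}$$

The first lemma combines barycentric spanners (Awerbuch and Kleinberg 2008) with the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001).

**Lemma 1 (Random Interpolation).** *If $\xi,\xi_1,\dots,\xi_{4p}$ are i.i.d. from any law, then $\xi_1,\dots,\xi_{4p}$ span $\xi$ with probability at least $3/4$.*

*Proof.* Among the $4p+1$ feature vectors, choose a basis of their linear span with maximal volume. By Cramér's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. So at most $p$ of the points fail to be spanned by the remaining ones. By exchangeability, the failure probability is at most $p/(4p+1)$. ∎

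Fix a block $j$ and a level $\ell$. For each dyadic cube of side $2^{-\ell}$, start with $B$ equal to the cube and run up to $R$ rounds. Each round uses a fresh batch from $Q_j$, shared by all the cubes.

- If fewer than $R^3$ points of the batch lie in $B$, stop work on this cube.
- Otherwise call $B$ a *cell*, and record its empirical mass $\hat q(B)$. Split the first $4pR$ points in $B$ into $R$ groups of size $4p$.
- The *core* $B^\circ$ is the set of $x\in B$ spanned by at least half of the groups. Continue with $B\setminus B^\circ$ in place of $B$.

The cores are disjoint, and each point lies in at most $R$ cells. Call $x\in B^\circ$ *reliable* if $4p$ i.i.d. points from $Q_j(\cdot|B)$ span it with probability at least $1/4$.

**Lemma 2 (Cells).** *With probability at least $1-n^{-2}$, the following hold for every block $j$ and level $\ell$.*

*(a) Every cell has $\hat q(B)/2\le Q_j(B)\le2\hat q(B)$.*

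*(b) The points that lie in no core have mass at most $\Lambda2^{\ell d_j}/n$.*

*(c) The unreliable core points have mass at most $n^{-5}$.*

*Proof.* Given the earlier rounds, $B$ is fixed and its count is binomial. There are at most $C_0n$ cubes of positive mass at each level. Chernoff's bound and a union bound therefore give (a). They also show that $Q_j(B)\le2R^3/n_0$ whenever work stops because of a small count. These conclusions fail with probability at most $\Lambda ne^{-cR^3}$.

Given the count, the points in $B$ are i.i.d. from $Q_j(\cdot|B)$. By Lemma 1 and Markov's inequality, the expected mass of $B\setminus B^\circ$ is at most $Q_j(B)/2$. Hence the expected total mass that survives all $R$ rounds is at most $2^{-R}$.

A fixed point whose spanning probability is below $1/4$ enters the core with probability at most $e^{-R/8}$, by Hoeffding's inequality. So the expected mass in (c) is at most $Re^{-R/8}$. For large $C_1$, Markov's inequality now gives (b) and (c). ∎

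From now on we condition on an outcome of Step 1 that satisfies Lemma 2.

At a given level, a *product cell* is a product $\mathbf B=B^1\times\dots\times B^k$ of cells. Its core $\mathbf B^\circ$ is the product of their cores, and $\hat q(\mathbf B)=\prod_j\hat q(B^j)$. There are at most $\Lambda2^{\ell D}$ product cells, and each point lies in at most $R^k$ of them.

### Step 2: Estimates of the Ratio with Small Bias

Put $M=4pR$. Given $x$ and $y_1,\dots,y_M$, let $(c_1,\dots,c_M)$ be the solution of (3) with least Euclidean norm, or zero if there is no solution. This vector is unique, so it permutes with the $y_i$. For $S=(y_2,\dots,y_M)$, define
$$\kappa(x,y_1;S)=Mc_1,\qquad\text{so that }|\kappa|\le pM.$$

A *ticket* for a cell $B$ of block $j$ is a triple $(S,\xi,\tau)$ with independent entries. The list $S$ has $M-1$ i.i.d. points from $Q_j(\cdot|B)$, and $\xi$ is one more such point. The number $\tau$ is exponential with mean $1/Q_j(B)$. Each cell receives $N_B=\lfloor n_0\hat q(B)/(8M)\rfloor$ tickets, and all tickets are independent. By Lemma 2(a),
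$$Q_j(B)/N_B\le\Lambda/n.\tag{4}$$

Tickets come from inverse sampling (Haldane 1945). Attach the points of a fresh batch to the arrival times of a unit-rate Poisson process. Cells from the same level and round are disjoint, so they receive independent Poisson streams of rates $Q_j(B)$. Each ticket uses $M$ points and one waiting time from its stream.

A cell needs at most $n_0Q_j(B)/4$ points. By Chernoff's bound, with probability at least $1-n^{-2}$ no batch in the whole algorithm runs out. If one does, we output $0$. We analyze the version with unlimited streams, and exclude this failure from $\Omega$.

For a product cell $\mathbf B$, let $\operatorname{avg}_\zeta$ denote the average over all tuples $\zeta$ that consist of one ticket from each factor. For such a tuple, put
$$\tau=\prod_j\tau^j,\qquad\xi=(\xi^1,\dots,\xi^k),\qquad\kappa_\zeta(w,w')=\prod_j\kappa(w_j,w'_j;S^j).$$
Using a batch $W_1,\dots,W_{n_0}$ from $P$, define
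$$\tilde r_\ell(w)=\frac1{n_0}\sum_i\mathbf 1_{\mathbf B}(W_i)\operatorname{avg}_\zeta\big[\tau\,\kappa_\zeta(w,W_i)\big]\qquad(w\in\mathbf B^\circ),$$
$$\tilde P_\ell(f)=\frac1{n_0}\sum_i\sum_{\mathbf B}\mathbf 1_{\mathbf B}(W_i)\operatorname{avg}_\zeta\big[(f\mathbf 1_{\mathbf B^\circ})(\xi)\,\kappa_\zeta(\xi,W_i)\big].$$
Set $\tilde r_\ell=0$ outside the cores, and let $r_\ell=\mathbb E\tilde r_\ell$. The functional $\tilde P_\ell$ lets us integrate against $r_\ell\,dQ$ without knowing $Q$.

**Lemma 3 (Bias and Variance).**

*(a) $|r_\ell|\le C$. If $w$ lies in a core and all its blocks are reliable, then $|r_\ell(w)-r(w)|\le C2^{-\ell s}$.*

*(b) $\operatorname{Var}\tilde r_\ell(w)\le\Lambda/(nQ(\mathbf B))$ for $w\in\mathbf B^\circ$.*

*(c) For $f\in L^2(Q)$, both $\int f\tilde r_\ell\,dQ$ and $\tilde P_\ell(f)$ have mean $\int fr_\ell\,dQ$ and variance at most $\Lambda\|f\|^2/n$.*

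*Proof.* Let $w\in\mathbf B^\circ$. Since $\mathbb E\tau=1/Q(\mathbf B)$, exchangeability within each block gives
$$r_\ell(w)=\mathbb E\int\kappa_\zeta(w,w')r(w')\,Q(dw'|\mathbf B)=\mathbb E\sum_{i_1,\dots,i_k}c^1_{i_1}\cdots c^k_{i_k}\;r(y^1_{i_1},\dots,y^k_{i_k}).\tag{5}$$
Here $y^j_1,\dots,y^j_M$ are i.i.d. from $Q_j(\cdot|B^j)$, and $c^j$ is their coefficient vector for $w_j$.

The absolute values of the weights in (5) sum to at most $p^k$, so $|r_\ell|\le p^kL$. When each list spans its $w_j$, the weights reproduce the Taylor polynomial of $r$ at $w$. The sum is then within $C2^{-\ell s}$ of $r(w)$. If $w_j$ is reliable, its list fails to span it with probability at most $(3/4)^R$, which is at most $2^{-\ell s}$ for large $C_1$. This proves (a). The first equality in (5) also gives the means in (c).

For the variances, consider any statistic
$$U=\frac1{n_0}\sum_i\sum_{\mathbf B}\mathbf 1_{\mathbf B}(W_i)\operatorname{avg}_\zeta F_{\mathbf B}(W_i,\zeta),\qquad\sup_{w'}\mathbb EF_{\mathbf B}(w',\zeta)^2\le v_{\mathbf B}.$$
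We claim that
$$\operatorname{Var}U\le\frac\Lambda n\sum_{\mathbf B}Q(\mathbf B)v_{\mathbf B}.\tag{6}$$

Given the tickets, $U$ is an i.i.d. average. By the Cauchy–Schwarz and Jensen inequalities, its expected conditional variance is at most $R^kn_0^{-1}\sum_{\mathbf B}LQ(\mathbf B)v_{\mathbf B}$. Its conditional mean is
$$V=\sum_{\mathbf B}Q(\mathbf B)\operatorname{avg}_\zeta\bar F_{\mathbf B}(\zeta),\qquad\bar F_{\mathbf B}(\zeta)=\int F_{\mathbf B}(w',\zeta)r(w')\,Q(dw'|\mathbf B),$$
and $\mathbb E\bar F_{\mathbf B}^2\le L^2v_{\mathbf B}$.

By the Efron–Stein inequality, $\operatorname{Var}V\le\sum_j\mathbb E\operatorname{Var}_jV$, where $\operatorname{Var}_j$ holds the tickets of the other blocks fixed. With those tickets fixed, $V$ is a sum of independent terms, one for each ticket of block $j$.

A ticket of the cell $B$ contributes $Q_j(B)/N_B$ times a weighted sum of values $\bar F_{\mathbf B}$ with $B^j=B$. In this sum the product cell $\mathbf B$ has total weight $Q(\mathbf B)/Q_j(B)$, and these weights add up to at most $R^{k-1}$. Therefore
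$$\mathbb E\operatorname{Var}_jV\le\sum_B\frac{Q_j(B)^2}{N_B}\,R^{k-1}L^2\sum_{\mathbf B:\,B^j=B}\frac{Q(\mathbf B)}{Q_j(B)}\,v_{\mathbf B}.$$
Together with (4), this proves (6).

Finally, $\mathbb E\tau^2=2^k/Q(\mathbf B)^2$. For (b), apply (6) with a single cell and $v_{\mathbf B}=\Lambda/Q(\mathbf B)^2$. For the two statistics in (c), take
$$F_{\mathbf B}(w',\zeta)=\tau\int_{\mathbf B^\circ}f(w)\kappa_\zeta(w,w')\,Q(dw)\quad\text{and}\quad F_{\mathbf B}(w',\zeta)=(f\mathbf 1_{\mathbf B^\circ})(\xi)\,\kappa_\zeta(\xi,w').$$
Both allow $v_{\mathbf B}=\Lambda Q(\mathbf B)^{-1}\int_{\mathbf B^\circ}f^2dQ$. The cores are disjoint, so (c) follows. ∎

A *copy* is an independent repetition of Step 2 at all levels, together with empirical measures $\hat P$ and $\hat Q$ of $n_0$ fresh draws from $P$ and $Q$. We use $R+3$ copies.

### Step 3: Local Sample Size and the Pilot

Regions of small mass need coarser scales. Put $\sigma=s/D$ and
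$$\theta=\min\Big\{\frac2{1+4\sigma},\frac D{d_*}\Big\},$$
$$\theta_0=\frac1{1+2\sigma},\qquad\theta_1=\min(1,\theta),\qquad\theta_2=\frac{\theta_1+\theta}2,\qquad\theta_3=\theta.$$
Then $\theta_0\le\theta_1\le\theta_2\le\theta_3<2$ and $\beta=2\sigma\theta<1$. Direct calculation gives
$$\theta_0-1=-2\sigma\theta_0,\qquad4\sigma\theta_0\ge\beta,\qquad\sigma(\theta_1+2\theta_2)\ge\beta,\qquad\theta-2\le-2\beta.\tag{7}$$

For each power of two $m$ with $1\le m\le n$, let $\ell_a(m)=\lfloor\theta_a\log_2(m)/D\rfloor$. Say that $w$ *admits* $m$ if, for each $a=0,1,2,3$, it lies in the core of a product cell $\mathbf B$ of level $\ell_a(m)$ with
$$n\hat q(\mathbf B)\ge m^{1-\theta_a}.$$
Let $E_m$ be the set of points whose largest admitted value is $m$. Let $E_0$ be the set of points that admit no value.

**Lemma 4 (Local Sample Size).** *$Q(E_m)\le\Lambda m/n$ for $m\ge1$, and $Q(E_0)\le\Lambda/n$.*

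*Proof.* Since $\theta_a\le D/d_*$, we have $2^{\ell_a(m)d_j}\le m$. By Lemma 2(b), the points outside the cores of level $\ell_a(m)$ have mass at most $\Lambda m/n$. That level has at most $\Lambda m^{\theta_a}$ product cells. Each cell that fails the mass condition has mass at most $2^km^{1-\theta_a}/n$.

Hence the points that do not admit $m$ have mass at most $\Lambda m/n$. Apply this with $1$ to bound $Q(E_0)$, and with $2m$ to bound $Q(E_m)$. If $2m>n$, the claim is trivial. ∎

On $E_m$, let $\hat r$ be the pointwise median of $R$ copies of $\tilde r_{\ell_0(m)}$, clipped to $[1/L,L]$. On $E_0$, put $\hat r=1$.

Let $w\in E_m$ have no unreliable block at any level. By Lemma 3, (7) and Chebyshev's inequality, each copy is within $\Lambda m^{-\sigma\theta_0}$ of $r(w)$ with probability at least $3/4$. So the median misses this accuracy with probability at most $e^{-R/8}$.

Let $\mathcal N$ consist of the points where it misses, together with the points that have an unreliable block at some level. By Lemma 2(c), Fubini's theorem and Markov's inequality, $Q(\mathcal N)\le n^{-4}$ with probability at least $1-n^{-2}$. We condition on such a pilot.

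Put $g=r-\hat r$. On $E_m$, for $a=1,2,3$, put
$$g_a=r_{\ell_a(m)}-\hat r,\qquad G_a=\tilde r_{\ell_a(m)}-\hat r,$$
where $G_a$ uses a copy not used by the pilot. Thus $\mathbb EG_a=g_a$. Also write $g_4=g$. All the $g_a$ are bounded by a constant.

On $E_m\setminus\mathcal N$, Lemma 3 gives, for $1\le a\le3$ and $1\le b\le4$,
$$|g-g_a|\le Cm^{-\sigma\theta_a},\qquad g_b^2\le\Lambda m^{\theta_0-1},\qquad\mathbb EG_a^2\le\Lambda m^{\theta_a-1}.\tag{8}$$
On $E_m\cap\mathcal N$, we still have $\mathbb EG_a^2\le\Lambda n$. Summing (8) over $m$ with Lemma 4 gives
$$\|g\|^2\le\Lambda n^{\theta_0-1}.\tag{9}$$

### Step 4: Corrections

Taylor's theorem on $[1/L,L]$ gives
$$r\log r=r\log\hat r+g+\frac{g^2}{2\hat r}-\frac{g^3}{6\hat r^2}+O(g^4).\tag{10}$$
Estimating $g^3$ entirely at the finest level would have too much variance. We use several resolutions instead, following Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). On $E_m$, define
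$$A_2=2g_3g_4-g_3^2,$$
$$A_3=(g_2-g_1)^3+3(g_2-g_1)^2(g_4-g_2)+3g_1A_2-3g_1^2g_4+g_1^3.$$
Expanding shows that
$$g^2-A_2=(g-g_3)^2,$$
$$g^3-A_3=3(g_2-g_1)(g-g_2)^2+(g-g_2)^3+3g_1(g-g_3)^2.\tag{11}$$

Every monomial of $A_2$ has the form $g_3g_e$ with $e\in\{3,4\}$. Every monomial of $A_3$ has the form $g_ag_bg_e$ with $a\le b\le e$ and $a+b\le4$. For these pairs,
$$\theta_a+\theta_b\le\theta_1+\theta_3\le1+\theta.\tag{12}$$

For $f$ supported on $E_m$, define
$$H_e(f)=\tilde P_{\ell_e(m)}(f)-\hat Q(\hat rf)\quad(e\le3),\qquad H_4(f)=\hat P(f)-\hat Q(\hat rf).$$
By Lemma 3(c) and (A2), $H_e(f)$ has mean $\int fg_e\,dQ$ and variance at most $\Lambda\|f\|^2/n$.

Let $\omega$ be a known bounded function supported on $E_m$. We estimate
$$\int\omega g_3g_e\,dQ\ \text{ by }\ H_e(\omega G_3),\qquad\int\omega g_ag_bg_e\,dQ\ \text{ by }\ H_e(\omega G_aG_b),$$
taking each factor from a different one of the three remaining copies. These estimates are unbiased. Adding them over the monomials gives an unbiased estimate $T_m$ of
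$$\int_{E_m}\Big(\frac{A_2}{2\hat r}-\frac{A_3}{6\hat r^2}\Big)dQ.$$

In case (ii), let $\mathbb Q$ be the product of the empirical measures of $k$ fresh batches, one from each $Q_j$. In both cases, the output of Algorithm 1 is
$$\hat D=\mathbb P\log\hat r+1-\mathbb Q\hat r+\sum_{m\ge1}T_m.$$

### Proof of Proposition 1

Let $\Omega$ be the event that the conclusions of Lemma 2 hold, that $Q(\mathcal N)\le n^{-4}$, and that no batch runs out. We bound three errors, conditionally on the cells and the pilot.

*Bias.* By (7), (8) and (11), the quantities $g^4$, $|g^2-A_2|$ and $|g^3-A_3|$ are at most $\Lambda m^{-\beta}$ on $E_m\setminus\mathcal N$. The omitted terms are bounded on $E_0\cup\mathcal N$. Integrating (10) and using Lemma 4,
$$|\mathbb E\hat D-D_{KL}(P\|Q)|\le\sum_{m\ge1}\Lambda\frac mn\,m^{-\beta}+\frac\Lambda n\le\Lambda n^{-\beta}.$$

*Variance of the corrections.* For $H_e(\omega G_aG_b)$, average first over $H_e$, then over $G_b$, and then over $G_a$. The law of total variance and Lemma 3(c) give
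$$\operatorname{Var}H_e(\omega G_aG_b)\le\frac\Lambda n\int_{E_m}\big(\mathbb EG_a^2\,\mathbb EG_b^2+g_e^2\,\mathbb EG_a^2+g_b^2g_e^2\big)\,dQ.$$
By (8) and (12), the integrand is at most $\Lambda m^{\theta-1}$ outside $\mathcal N$. On $\mathcal N$ it is at most $\Lambda n^2$. The same bounds hold for $H_e(\omega G_3)$, where the integrand is $\mathbb EG_3^2+g_e^2$. By Lemma 4 and (7),
$$\operatorname{Var}T_m\le\Lambda m^\theta/n^2+\Lambda n^{-3}\le\Lambda n^{-2\beta}.$$
There are $O(\log n)$ values of $m$, so $\sum_mT_m$ has standard deviation at most $\Lambda n^{-\beta}$.

*The first-order term.* The error $(\mathbb P-P)(\log\hat r-\log r)$ has variance at most $C\|g\|^2/n$. In case (i), so does $(\mathbb Q-Q)(\hat r-r)$.

In case (ii), write $Q_{-j}$ for the product of the blocks other than $j$. Since $Q_j$ is a marginal of $P$, we have $\int r\,dQ_{-j}=1$ almost everywhere. The Hoeffding decomposition therefore gives
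$$\operatorname{Var}(\mathbb Q\hat r)\le\frac1{n_0}\sum_j\operatorname{Var}_{Q_j}\Big(\int\hat r\,dQ_{-j}\Big)+\frac{L^2}{n_0^2}\le\frac{k\|g\|^2}{n_0}+\frac{L^2}{n_0^2}.$$
By (9) and (7), all these variances are at most $\Lambda n^{\theta_0-2}\le\Lambda n^{-2\beta}$. The only fluctuation left is $\Delta_n$. ∎

### Proof of Theorem 2

KL is case (i) of (A3), and MI is case (ii) with $k=2$. For CMI-Gen, apply the generator to half of the data. This gives independent samples from $P_{XZ}P_{Y|Z}$, so case (i) applies.

For CMI-Diff, estimate both MI terms and subtract. For CMI-Prod, estimate the three terms of (1). The ratios in the last two terms are averages of $r$ over one block, so they also lie in $\mathcal H(s,L)$. In both models the subtracted terms have exponents at least $\beta$. Use the same $n_1$ remaining samples for all terms. The linear errors then add up to $(\mathbb P-P)\iota$.

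On any compact subset of $(0,\infty)$,
$$u\log^2u+(u-1)^2\le C(u\log u-u+1).$$
Take $u=r$ in case (i) and $u=e^\iota$ otherwise, and integrate against the corresponding reference law. This shows that the linear error has variance at most $CI/n$.

Clip the final estimate to $[-1,1+\log L]$. Since $0\le I\le\log L$, clipping cannot increase the error, and the failure events contribute $O(1/n)$. This proves (2).

If $s>D/4$, then $\beta>1/2$. The remainder is $o_P(n^{-1/2})$, and clipping is inactive with probability tending to one. The central limit theorem for $(\mathbb P-P)\iota$ gives the limit law.

All sums in the algorithm have polynomially many terms. Each term requires polynomially many linear or convex quadratic programs in $O(\log n)$ variables. These can be solved by enumerating sign patterns. ∎

## 7 Lower Bounds

We use Le Cam's method with two priors (Tsybakov 2009, Chapter 2). Suppose that two priors give data laws within total variation $1/2$. Suppose also that they put probability at least $7/8$ on two sets of values of $I$ at distance $\epsilon$. Then $\mathcal R_n\ge c\epsilon$.

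### Uniform Marginals

The following family is classical (Ingster 1987; Birgé and Massart 1995). Let $\varphi$ be smooth and compactly supported in $(0,1)^D$, with $\int\varphi^2=1$ and zero integral in each coordinate separately. Divide the cube into subcubes $A$ of side $h$ with lower corners $w_A$. For signs $\varepsilon_A$ and a small constant $\eta>0$, put
$$r_\varepsilon(w)=1+\eta h^s\sum_A\varepsilon_A\,\varphi\big((w-w_A)/h\big).$$

Let $Q$ be uniform, and let $P=r_\varepsilon Q$. Every proper marginal of $P$ is uniform. So $P$ belongs to each model in Table 1, and
$$I=\int r_\varepsilon\log r_\varepsilon\ge c\eta^2h^{2s}.$$
Samples from $Q$ or from the generator carry no information about $\varepsilon$.

**Lemma 5 (Hidden Oscillations).** *For $h^{-1}=\lceil n^{2/(4s+D)}\rceil$, the uniform mixture of the laws $(r_\varepsilon Q)^{\otimes n}$ is within total variation $\eta^2$ of $Q^{\otimes n}$. Moreover,*
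$$\mathcal R_n\ge c\big(n^{-4s/(4s+D)}+n^{-1/2}\big).$$

*Proof.* For independent uniform sign vectors $\varepsilon$ and $\varepsilon'$,
$$1+\chi^2=\mathbb E\Big(1+\eta^2h^{2s+D}\sum_A\varepsilon_A\varepsilon'_A\Big)^n\le\exp\big(n^2\eta^4h^{4s+D}/2\big)\le e^{\eta^4/2}.$$
This gives the total variation bound and the first term.

For the second term, compare the densities $1+t\varphi$ at $t=\eta$ and $t=\eta+cn^{-1/2}$. Their $n$-sample laws are within total variation $1/2$. The derivative of $I$ in $t$ is $\int\varphi\log(1+t\varphi)$, which is bounded below by a positive constant on this interval. ∎

### Proof of Theorem 3

Put $r_f=e^f/\mathbb E_Qe^f$. By Pinsker's inequality,
$$D_{KL}(P\|Q)-\mathrm{DV}(f)=D_{KL}(P\|r_fQ)\ge\tfrac12\|r-r_f\|_{L^1(Q)}^2.$$
Use the family $r_\varepsilon$ with $h^{-1}=\lceil n^{1/(2s+D)}\rceil$. Flipping one sign changes the density on one subcube, by order $h^{s+D}$ in $L^1$. The two $n$-sample laws have KL-divergence at most $Cn\eta^2h^{2s+D}\le1/2$.

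By Assouad's lemma (Tsybakov 2009, Chapter 2), every density estimator has expected $L^1$ error at least $ch^s$ for some $\varepsilon$. Apply this to $r_{\hat f}$ and use Jensen's inequality. ∎

### One Irregular Block

The last bound hides the dependence in the unknown masses of one block. It uses Poissonization and moment matching, as in Jiao et al. (2015) and Wu and Yang (2016).

**Lemma 6 (Cost of the Largest Block).** *In each of the five problems, $\mathcal R_n\ge c\,n^{-2s/d_*}\log^{-4}n$.*

*Proof.*

*The family.* Let $K=8n$ and $h=1/(4\lceil K^{1/d_*}\rceil)$. Choose distinct points $w_1,\dots,w_K$ whose coordinates in the block of dimension $d_*$ lie on a grid of spacing $h$ in $[0,1/4]^{d_*}$. Set their other coordinates to zero.

Let $e_x$ and $e_y$ be the first coordinate vectors of $X$ and $Y$. For $a,b\in\{0,1\}$, put $w_{iab}=w_i+(ae_x+be_y)/2$. Given a positive probability vector $\pi$ and numbers $0\le f_i\le\delta:=\eta h^s$, define
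$$Q(\{w_{iab}\})=\pi_i/4,\qquad P(\{w_{iab}\})=\pi_i\big(1+(-1)^{a+b}f_i\big)/4.$$
For KL, take $e_x$ to be the first coordinate vector, omit $b$, and replace $4$ by $2$.

The atoms are $h$-separated in the maximum norm. So $dP/dQ$ extends to a member of $\mathcal H(s,L)$, using disjoint smooth bumps that are constant within distance $h/4$ of each atom.

For CMI-Gen, also shift the first $Z$-coordinates of the $w_i$ by distinct amounts in $[0,h/4)$. Then $Z$ determines $i$, and the generator does not depend on $(\pi,f)$.

Summing over either $a$ or $b$ removes $f_i$. It follows that $Q$ is the reference law of the first pair in the relevant row of Table 1. It also follows that the MI terms subtracted in CMI-Diff and CMI-Prod are zero. Hence $P$ belongs to the model, and
$$I=\sum_i\pi_i\psi(f_i),\qquad\psi(f)=\tfrac12\big[(1+f)\log(1+f)+(1-f)\log(1-f)\big].$$
We have $f^2/2\le\psi(f)\le f^2$.

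*The priors.* Put $N=\lceil\log n\rceil$, $\lambda_0=1/(4N^3)$ and
$$\lambda(t)=\lambda_0+\sin^2\frac{\pi t}{2N},\qquad t=0,\dots,2N-1.$$
Draw $t_1,\dots,t_K$ independently and uniformly. Let $\lambda_i=\lambda(t_i)$, $\Sigma=\sum_{i=1}^K\lambda_i$ and $\pi_i=\lambda_i/\Sigma$. Under the first prior, $f_i=\delta\lambda_0/\lambda_i$ if $t_i$ is even, and $f_i=0$ otherwise. The second prior exchanges even and odd.

*Separation.* Under the first prior, the value $t_i=0$ alone gives
$$\mathbb E\lambda_i\psi(f_i)\ge\frac{\lambda_0\delta^2}{4N}.$$
For odd $t$ we have $\lambda(t)\ge N^{-2}$. So under the second prior,
$$\mathbb E\lambda_i\psi(f_i)\le\tfrac12\lambda_0^2\delta^2N^2=\frac{\lambda_0\delta^2}{8N}.$$
Under both priors, $0\le\lambda_i\psi(f_i)\le\lambda_0\delta^2$ and $\mathbb E\lambda_i=\lambda_0+1/2$. By Chebyshev's inequality, $I$ lies within $O_P(\lambda_0\delta^2n^{-1/2})$ of a constant under each prior. The two constants differ by at least $c\lambda_0\delta^2/N$, which has order $n^{-2s/d_*}\log^{-4}n$.

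*Indistinguishability.* Give the statistician independent Poisson processes with intensities $\Sigma P$ and $\Sigma Q$. With probability tending to one, each has at least $n$ points, and so supplies the required i.i.d. sample.

Put $u=\lambda_if_i\in\{0,\delta\lambda_0\}$. A sufficient statistic for index $i$ consists of three independent Poisson counts with means $(\lambda_i+u)/2$, $(\lambda_i-u)/2$ and $\lambda_i$. Their joint probability mass function is
$$\Pi_{\lambda,u}(k_1,k_2,k_3)=e^{-2\lambda}\,\frac{((\lambda+u)/2)^{k_1}\,((\lambda-u)/2)^{k_2}\,\lambda^{k_3}}{k_1!\,k_2!\,k_3!}$$
at $\lambda=\lambda_i$. The two mixtures for one index differ by
$$\frac1{2N}\sum_t(-1)^t\big(\Pi_{\lambda(t),\delta\lambda_0}-\Pi_{\lambda(t),0}\big).\tag{13}$$

For fixed $u$, expand $\Pi_{\lambda,u}$ in powers of $\lambda$. The $\ell^1$ norms of its coefficients are bounded by the coefficients of $e^{u+4\lambda}$.

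For $j<N$, the function $\lambda(t)^j$ is a trigonometric polynomial of degree less than $N$ in $\pi t/N$. Hence $\sum_t(-1)^t\lambda(t)^j=0$. Since $\lambda(t)\le2$ and $u\le1$, the $\ell^1$ norm of (13) is at most
$$2e\sum_{j\ge N}\frac{8^j}{j!}=o(1/n).$$
The $K=8n$ indices are independent, so the two data laws are within total variation $o(1)$. Le Cam's method completes the proof. ∎

### Proof of Theorem 1

The upper bound follows from Theorem 2, because $I\le\log L$. The lower bound follows from Lemmas 5 and 6. ∎
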